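\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Well conditioned Wiener--Hopf factors and moment matrices by small perturbations}
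\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contour integral method finds the $k$ eigenvalues of a holomorphic $m\times m$ matrix function inside a contour from $2\lceil k/m\rceil$ moments, provided that two rank conditions hold. These conditions are governed by the partial indices of Wiener--Hopf factorizations. By the theorem of Gohberg, Krein and Bojarski, stable indices are generic, but that theorem gives no bounds. We prove a quantitative version. Every matrix function on the unit circle with norm at most one and Lipschitz constant $\ell\ge1$ is within $\eps$ of a function that has stable partial indices, and whose factors have pointwise condition numbers bounded by a polynomial in $\ell/\eps$. The polynomial does not depend on $m$, and invertibility is not assumed. For matrix polynomials, complex Gaussian noise on the coefficients produces such a factorization with high probability, with bounds that are now also polynomial in $m$. For a holomorphic function of norm at most one whose inverse is bounded by $\kappa$ on the contour, we show that a perturbation of size $O(\eps)$, which moves no eigenvalue, gives the smallest admissible moment matrix rank $k$. Its nonzero singular values lie between $(\eps/\kappa)^c$ and $(\kappa/\eps)^c$, where $c$ depends only on the domain and the contour.
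\end{abstract}

\section{Introduction}
Let $T:\Omega\to\C^{m,m}$ be holomorphic, and suppose that the problem
\[
T(z)v=0,\qquad v\in\C^m\setminus\{0\},
\]
has no eigenvalue on a contour $\Gamma$ and $k$ eigenvalues inside, counted with algebraic multiplicity. The integral method of Beyn \cite{Be} and of Asakura et al.\ \cite{As} extracts them from the moments and the block Hankel matrix
\begin{equation}\label{hankel}
A_p=\frac1{2\pi i}\int_\Gamma z^pT(z)^{-1}dz\quad(0\le p<2K),\qquad
B_0=(A_{p+q})_{p,q=0}^{K-1}.
\end{equation}
It succeeds if $B_0$ has rank $k$. This amounts to one rank condition for the right and one for the left eigenvectors, and it requires $K\ge\lceil k/m\rceil$. Beyn expects this smallest value to suffice in typical cases. He also gives an example where it fails, and his general sufficient bound for $K$ equals $k$ when the eigenvalues are simple. Later analyses keep the rank conditions as a hypothesis \cite{BEG}, or carry the $k$-th singular value of the moment matrix in their constants \cite{CT}.

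Behind the rank conditions lies a much older problem. A \emph{Wiener--Hopf factorization} of a matrix function $a$ on the unit circle has the form
\begin{equation}\label{WH}
a(z)=a_+(z)\,\Delta(z)\,a_-(z),\qquad \Delta(z)=\diag(z^{n_1},\dots,z^{n_m}).
\end{equation}
Here $a_+^{\pm1}$ are holomorphic inside the circle, $a_-^{\pm1}$ are holomorphic outside (including $\infty$), and all are continuous up to the circle. The integers $n_j$ are the \emph{partial indices}. For $a=T$, the rank condition for the right eigenvectors says that no $n_j$ exceeds $K$, cf.\ \cite{GLeR}. Gohberg and Krein \cite{GK} and Bojarski \cite{Bo} proved that the indices are stable under small perturbations exactly when they differ by at most one, and that the functions with stable indices are dense.

The instability of the other cases is a central obstacle to computing \eqref{WH}; see the review \cite{KAMR}. Density does not remove it, since the factors of a nearby stable function may be too ill conditioned to be used. Two questions arise.
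\begin{enumerate}
\item How well conditioned can the factors be made by a perturbation of size $\eps$, and how does the answer depend on the dimension and on the degree or smoothness of the function?
\item Does a random perturbation give well conditioned factors?
\end{enumerate}
There are perturbation results for special classes \cite{Ki,MR}, and explicit estimates in terms of a factorization that is already known \cite{AAM}. The bounds for random block Krylov matrices in \cite{PV,Ni} concern the same block Vandermonde structure, and they are exponential in the number of blocks. For the analogous question on diagonalizing a single matrix, polynomial bounds were proved in \cite{BKMS}. We are not aware of polynomial a priori bounds for \eqref{WH}.

The \emph{norms} of the factors admit no such bounds, even for $m=1$ (Example \ref{exexp}). We show that, after a small perturbation, this scalar effect is the only obstruction. Each factor is then a scalar function, explicitly determined by the determinant, times a matrix function which is polynomially bounded together with its inverse.

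Section \ref{sec2} reduces the problem to a block Vandermonde determinant. In Section \ref{sec3} we show that the first two logarithmic derivatives of this determinant control the pointwise condition number of the factor, and we find perturbations that keep away from its zeros. If $m$ divides $k$ and $T$ is invertible on $\Gamma$, this gives a monic factor with condition number $O(\eps^{-2})$, on any piecewise smooth contour and uniformly in $m$. The exponent $2$ is optimal for the monic factor.

Section \ref{sec4} answers both questions on the unit circle. Every matrix polynomial of degree $d$ and norm at most one is within $\eps$ of a polynomial of degree at most $d$ that has stable indices and factors with
\[
\|a_\pm(z)\|\,\|a_\pm(z)^{-1}\|\le C(d/\eps)^{24}\qquad(|z|=1),
\]
where $C$ is absolute (Theorem \ref{thmWH}). Lipschitz functions follow by approximation. If $m$ divides $k$, we also bound the condition of the factors from both sides by powers of the distance to instability (Theorem \ref{thmdist}). Complex Gaussian noise on the coefficients gives polynomial bounds with high probability, at the price of a polynomial dependence on $m$ (Theorem \ref{thmrandom}). In Section \ref{sec5} we return to \eqref{hankel} and prove Beyn's expectation in quantitative form, after a small perturbation and uniformly in $m$.

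These are statements about nearby problems. They do not recover the indices of the original function. The perturbations are complex and need not preserve symmetry or sparsity. Apart from the exponent $2$ above, no exponent is claimed to be optimal.

\section{Principal parts and spectral divisors}\label{sec2}
The algebra in this section belongs to the theory of standard pairs \cite{GLR}. We give it in a form that keeps track of norms.

Let $\Omega$ be a bounded domain and let $\Gamma$ be a positively oriented, piecewise smooth Jordan curve with $\Gamma\cup\mathrm{int}(\Gamma)\subset\Omega$. After an affine change of variable, we assume throughout that $\Gamma$ has length at most $2\pi$ and that $0\in\mathrm{int}(\Gamma)$. Put $h=\min\{1,\dist(\Gamma,\partial\Omega)\}$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\Fr$ for the Euclidean, spectral and Frobenius norms, and $\cond A=\|A\|\,\|A^{-1}\|$. The suprema of the spectral norm over $\Omega$ and $\Gamma$ are $\|\cdot\|_\Omega$ and $\|\cdot\|_\Gamma$. Let $\cH$ be the set of vector and matrix functions that are holomorphic near $\Gamma\cup\mathrm{int}(\Gamma)$. A square function $Q$ is a \emph{unit} if $Q,Q^{-1}\in\cH$. By the Schwarz lemma, the divided differences $F[w,z]=(F(w)-F(z))/(w-z)$ of a holomorphic function on $\Omega$ satisfy
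\begin{equation}\label{divdiff}
\|F[w,z]\|\le 2\|F\|_\Omega/h\qquad(w\in\Gamma,\ z\in\Omega).
\end{equation}

Assume that
\begin{equation}\label{hyp}
T\in H(\Omega,\C^{m,m}),\quad \|T\|_\Omega\le1,\quad \|T^{-1}\|_\Gamma\le\kappa,
\qquad\text{and put}\quad\beta=2\kappa/h\ge2.
\end{equation}
Let $k\ge1$ be the number of zeros of $\det T$ inside $\Gamma$. Let $\cX$ be the space of rational $\C^m$-valued functions $u$ that vanish at $\infty$, have all their poles inside $\Gamma$, and satisfy $Tu\in\cH$. By the local Smith form, or by Keldysh' theorem \cite{MM}, $\dim\cX=k$. We give $\cX$ the norm of $L^2(\Gamma,|dz|/2\pi)$. For $F\in\cH$ with $m$ columns define linear maps on $\cX$ by
\[
\la F\ra u=\frac1{2\pi i}\int_\Gamma F(z)u(z)\,dz,\qquad V=\la I\ra,\qquad
(\Lambda u)(z)=zu(z)-Vu .
\]
Then $\|\la F\ra\|\le\|F\|_\Gamma$, $\Lambda\cX\subset\cX$ and $\la F\ra\Lambda=\la zF\ra$. The eigenvalues of $\Lambda$ are those of $T$ inside $\Gamma$. In a Jordan basis, $V$ and $\Lambda$ are the matrices of generalized eigenvectors and of eigenvalues used in \cite{Be}.

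Let $F$ be holomorphic in $\Omega$ and $w\in\Omega\setminus\sigma(\Lambda)$. The definition of $\Lambda$ gives $V(w-\Lambda)^{-1}u=u(w)$, and $\la F[w,\cdot]\ra(w-\Lambda)=F(w)V-\la F\ra$. Therefore
\begin{equation}\label{resolvent}
\la F\ra(w-\Lambda)^{-1}u=F(w)u(w)-\la F[w,\cdot]\ra u .
\end{equation}
Since $\la T\ra=0$, we obtain the reproducing formula
\begin{equation}\label{reproduce}
T(w)u(w)=\la T[w,\cdot]\ra u .
\end{equation}
In particular $|u(w)|\le\beta\|u\|$ for $w\in\Gamma$.

\begin{lemma}\label{lemlift}
Assume \eqref{hyp}.
\begin{itemize}
\item[(a)] Every linear map $E:\cX\to\C^m$ equals $\la Y\ra$ for some $Y\in H(\Omega,\C^{m,m})$ with $\|Y\|_\Omega\le\beta\|E\|$. If $T$ is a polynomial, then $Y$ can be taken to be a polynomial of smaller degree.
\item[(b)] If $S$ is holomorphic and $\|S-I\|_\Omega\le\frac12$, then $\|\la S\ra(w-\Lambda)^{-1}\|\le2\beta$ for $w\in\Gamma$.
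\end{itemize}
\end{lemma}
\begin{proof}
(a) Extend $E$ by zero to the orthogonal complement of $\cX$ in $L^2$. For $z\in\Omega$ and $x\in\C^m$, let $Y(z)x$ be the image under $E$ of the function $w\mapsto T(w)^{-1}T[w,z]x$ on $\Gamma$. The bound follows from \eqref{divdiff}, and $\la Y\ra=E$ follows from \eqref{reproduce}.

(b) By \eqref{resolvent} and \eqref{divdiff}, the norm is at most $\frac32\beta+\frac1h\le2\beta$.
\end{proof}

Now suppose that $k=Km$. For a linear map $U:\cX\to\C^m$, written in a fixed orthonormal basis of $\cX$, put
\[
U_{[K]}=\begin{pmatrix}U\\ U\Lambda\\ \vdots\\ U\Lambda^{K-1}\end{pmatrix},\qquad \tau(U)=\det U_{[K]}.
\]
If $\tau(U)\ne0$, there is a unique polynomial $D_U(z)=\sum_{j=0}^KD_jz^j$ with $D_K=I$ and $\sum_jD_jU\Lambda^j=0$. Its block companion matrix is $U_{[K]}\Lambda U_{[K]}^{-1}$. Hence, with $Z$ the last block column of $U_{[K]}^{-1}$,
\begin{equation}\label{companion}
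\det D_U(w)=\det(w-\Lambda),\qquad D_U(w)^{-1}=U(w-\Lambda)^{-1}Z .
\end{equation}

\begin{definition}
Let $F\in\cH$ be an $m\times m$ function that is invertible on $\Gamma$ and has $Km$ eigenvalues inside. A \emph{spectral divisor} of $F$ is a monic matrix polynomial $D$ of degree $K$ such that $FD^{-1}$ is a unit.
\end{definition}

\begin{lemma}\label{lemdiv}
Assume \eqref{hyp} and $k=Km$. Let $S$ be holomorphic with $\|S-I\|_\Omega\le\frac12$, and let $U=\la S\ra$. Then $TS^{-1}$ has a spectral divisor if and only if $\tau(U)\neq0$. In this case $D_U$ is one.
\end{lemma}
\begin{proof}
For $u\in\cX$ put $\tilde u(w)=U(w-\Lambda)^{-1}u$. By \eqref{resolvent} we have $\tilde u-Su\in\cH$, and so $TS^{-1}\tilde u\in\cH$. If $\tau(U)\ne0$, then \eqref{companion} shows that $Q=TS^{-1}D_U^{-1}\in\cH$. Both $\det T$ and $\det D_U$ have $k$ zeros inside $\Gamma$ and none on it, so $Q$ is a unit.

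Conversely, let $D$ be a spectral divisor and $U_{[K]}u=0$. Then $\tilde u(w)=O(w^{-K-1})$. The rational function $D\tilde u$ has no poles and vanishes at $\infty$, so $\tilde u=0$. Thus $Su\in\cH$, which forces $u=0$.
\end{proof}

The next fact is a special case of Rosenbrock's theorem \cite{Ro}.

\begin{lemma}\label{lemnonzero}
The polynomial $\tau$ is not identically zero. If $X$ has rank one, then $\zeta\mapsto\tau(U+\zeta X)$ has degree at most $K$.
\end{lemma}
\begin{proof}
The second claim holds because $X_{[K]}$ has rank at most $K$. For the first, let $v_1,\dots,v_m$ be the rows of $V$. The functionals $v_i\Lambda^j$ give the Laurent coefficients at $\infty$, so they span the dual of $\cX$. Selecting one chain after another, we get a basis $\{v_i\Lambda^j:0\le j<k_i\}$ with $\sum k_i=Km$.

Suppose that, say, $k_1\ge k_2+2$. Put $v_2'=v_2+tv_1\Lambda^{k_1-k_2-1}$. Deleting $v_1\Lambda^{k_1-1}$ from the basis leaves a basis of a hyperplane, and this remains true when $v_2$ is replaced by $v_2'$. For all but one $t$, the functional $v_2'\Lambda^{k_2}=v_2\Lambda^{k_2}+tv_1\Lambda^{k_1-1}$ lies outside the hyperplane. So we have a basis with chain lengths $k_1-1$ and $k_2+1$. After finitely many steps all lengths equal $K$.
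\end{proof}

Finally we recall division with remainder. Let $P$ be a matrix polynomial of degree at most $d$ that is invertible on $\Gamma$. For $F\in\cH$ the polynomial
\begin{equation}\label{rem}
(\rem_PF)(w)=\frac1{2\pi i}\int_\Gamma F(z)P(z)^{-1}P[z,w]\,dz
\end{equation}
has degree less than $d$. Cauchy's formula gives $F=qP+\rem_PF$ with $q\in\cH$.

\section{Divisors with small condition numbers}\label{sec3}
\subsection{Derivatives of the block Vandermonde determinant}
Assume \eqref{hyp} and $k=Km$. Let $\tau(U)\ne0$ and $D=D_U$. For $X:\cX\to\C^m$ put $M_X=X_{[K]}U_{[K]}^{-1}$, so that
\begin{equation}\label{ratio}
\tau(U+X)=\tau(U)\det(I+M_X).
\end{equation}
The first two derivatives of $\log\tau$ at $U$ are $\tr M_X$ and $-\tr(M_{X_1}M_{X_2})$. We evaluate them in special directions. Related variational formulas are familiar for block Toeplitz determinants and tau functions \cite{Wi,SW}. The point for us is that $D$ and $D^{-1}$ occur together, so that scalar factors cancel.

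\begin{lemma}\label{lemtrace}
Let $w_1,w_2\notin\sigma(\Lambda)$, $\omega=w_2-w_1\ne0$, and $R_1,R_2\in\C^{m,m}$. Put
\[
X_j=R_jU(\Lambda-w_j)^{-1},\qquad L_j=D(w_j)^{-1}D'(w_j),\qquad G=D(w_1)^{-1}D(w_2).
\]
Then $\tr M_{X_j}=-\tr(R_jL_j)$ and
\begin{equation}\label{identity}
\begin{split}
\tr(R_1GR_2G^{-1})={}&\tr(R_1R_2)+\omega\tr(R_2R_1L_1-R_1R_2L_2)\\
&-\omega^2\tr(M_{X_1}M_{X_2}).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
For a polynomial $p(z)=\sum p_\nu z^\nu$ with coefficients in $\C^{1,m}$ write $p\cdot U=\sum p_\nu U\Lambda^\nu$. Identify the polynomials of degree less than $K$ with rows of length $Km$. Then $M_X$ acts on them from the right, and $pM_X$ is determined by $(pM_X)\cdot U=p\cdot X$. The polynomial
\[
q(z)=\frac{p(z)R_j-p(w_j)R_jD(w_j)^{-1}D(z)}{z-w_j}
\]
has degree less than $K$. Since $D\cdot U=0$, it satisfies $(q\cdot U)(\Lambda-w_j)=(pR_j)\cdot U$. Hence $q=pM_{X_j}$, that is,
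\begin{equation}\label{split}
pM_{X_j}=p[w_j,\cdot]R_j+p(w_j)R_jH_j,\qquad H_j(z)=\frac{I-D(w_j)^{-1}D(z)}{z-w_j}.
\end{equation}
The first summand lowers the degree. A map that lowers the degree has trace zero, and a map $p\mapsto p(w)F$ with $\deg F<K$ has trace $\tr F(w)$. As $H_j(w_j)=-L_j$, the first claim follows. Multiplying out the two expressions \eqref{split} gives
\begin{align*}
\tr(M_{X_1}M_{X_2})={}&\tr(R_1H_1[w_2,w_1]R_2)+\tr(R_2H_2[w_1,w_2]R_1)\\
&+\tr(R_1H_1(w_2)R_2H_2(w_1)).
\end{align*}
Now insert
\begin{gather*}
H_1(w_2)=\frac{I-G}{\omega},\qquad H_2(w_1)=-\frac{I-G^{-1}}{\omega},\\
H_1[w_2,w_1]=\frac{I-G}{\omega^2}+\frac{L_1}\omega,\qquad
H_2[w_1,w_2]=\frac{I-G^{-1}}{\omega^2}-\frac{L_2}\omega .
\end{gather*}
The terms with $\omega^{-2}$ add up to $\omega^{-2}\tr(R_1R_2-R_1GR_2G^{-1})$. This proves \eqref{identity}.
\end{proof}

\begin{theorem}\label{thmcond}
Assume \eqref{hyp} and $k=Km$. Let $S$ be holomorphic with $\|S-I\|_\Omega\le\frac12$, let $U=\la S\ra$, and let $0<r\le1$. Suppose that $\tau(U+X)\ne0$ whenever $\|X\|_\Fr<r$. Then $TS^{-1}$ has a spectral divisor $D$ with
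\[
\cond D(z)\le200\,K\beta^2r^{-2}\qquad(z\in\Gamma).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lemdiv}, $D=D_U$ is a spectral divisor. By \eqref{ratio}, every eigenvalue of $M_X$ has modulus at most $\|X\|_\Fr/r$. At most $K\operatorname{rank}X$ eigenvalues are nonzero. For $X_1,X_2$ of rank one and norm one we deduce $|\tr M_{X_j}|\le K/r$, and
\begin{align*}
4|\tr(M_{X_1}M_{X_2})|&=|\tr M_{X_1+X_2}^2-\tr M_{X_1-X_2}^2|\\
&\le\frac{2K}{r^2}\bigl(\|X_1+X_2\|_\Fr^2+\|X_1-X_2\|_\Fr^2\bigr)=\frac{8K}{r^2}.
\end{align*}

Let $w_1\ne w_2$ lie on $\Gamma$, so that $|\omega|\le\pi$. By Lemmas \ref{lemlift}(b) and \ref{lemtrace}, we have $|\tr(RL_j)|\le2\beta K/r$ for every $R$ of rank and norm at most one. Using singular vectors of $G$, choose $R_1,R_2$ of rank one and norm one with $\tr(R_1GR_2G^{-1})=\cond G$. With $x=2\pi\beta/r\ge1$, identity \eqref{identity} gives
\[
\cond G\le1+2Kx+2Kx^2\le5Kx^2\le200\,K\beta^2r^{-2}.
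\]
For fixed $w_1$, the function $w_2\mapsto G\otimes G^{-1}$ is holomorphic on and outside $\Gamma$, including $\infty$. Its norm is $\cond G$, and its value at $\infty$ is $D(w_1)^{-1}\otimes D(w_1)$. The maximum principle finishes the proof.
\end{proof}

\subsection{Keeping away from the zeros of a polynomial}
The total degree $Km$ of $\tau$ grows with the dimension, but its degree in directions of rank one does not. The next lemma uses this. The idea that a weighted polynomial is maximal far from its zeros comes from work on plank problems \cite{OM,GKP}. Colbrook \cite{Co} combines Jensen's formula on lines of rank one with a Frobenius penalty, in his case for the discriminant of a matrix.

\begin{lemma}\label{lemmax}
Let $f\not\equiv0$ be a polynomial on $\C^{m,k}$ whose degree on every complex line with a direction of rank one is at most $n\ge1$. For every $\eta>0$ there is a matrix $E$ with $\|E\|\le\eta$ such that
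\[
f(E+X)\ne0\quad\text{whenever}\quad\|X\|_\Fr<\eta/\sqrt{en}.
\]
\end{lemma}
\begin{proof}
Let $E$ maximize $|f(E)|\exp(-n\|E\|_\Fr^2/(2\eta^2))$. The maximum exists and is positive. Write $E=\sigma uv^H+E'$, where $\sigma=\|E\|$ and $u,v$ are corresponding unit singular vectors. The polynomial $p(\zeta)=f(\zeta uv^H+E')$ has degree at most $n$, and $|p(\zeta)|\exp(-n|\zeta|^2/(2\eta^2))$ is maximal at $\zeta=\sigma$. If $\sigma>\eta$, then $|p(\sigma)|\le(\sigma/\eta)^n\max_{|\zeta|=\eta}|p(\zeta)|$. This contradicts maximality, because $s^n\exp(-ns^2/(2\eta^2))$ has its strict maximum at $s=\eta$. So $\|E\|\le\eta$.

Now let $f(E+\zeta_0X)=0$ with $\|X\|_\Fr=1$. Jensen's formula and maximality give, for every $s>0$,
\[
\log\frac{s}{|\zeta_0|}\le\frac1{2\pi}\int_0^{2\pi}\log\frac{|f(E+se^{it}X)|}{|f(E)|}\,dt\le\frac{ns^2}{2\eta^2}.
\]
The choice $s=\eta/\sqrt n$ yields $|\zeta_0|\ge\eta/\sqrt{en}$.
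\end{proof}

Its random counterpart is a tube estimate of the kind studied in \cite{De,BCL}. A standard complex Gaussian vector has independent entries with density $\pi^{-1}e^{-|\zeta|^2}$.

\begin{lemma}\label{lemgauss}
Let $f\not\equiv0$ be a polynomial of total degree at most $n$ on $\C^N$, and let $g$ be a standard complex Gaussian vector. The probability that $f$ has a zero within Euclidean distance $r$ of $g$ is at most $11nr^2$.
\end{lemma}
\begin{proof}
Put $\phi(s)=\E\log|f(sg)|$. Jensen's formula on the complex lines through $0$ shows that $\phi(s)\le\phi(1)+n\log s$ for $s\ge1$. Let $g'$ be an independent copy of $g$, and put
\[
\psi(x)=\E\log|f(x+er\,g')|-\log|f(x)|\qquad(f(x)\ne0).
\]
Then $\psi\ge0$ by subharmonicity, and $\E\psi(g)=\phi(\sqrt{1+e^2r^2})-\phi(1)\le ne^2r^2/2$.

Suppose that $f(x+\zeta_0y)=0$ with $|y|=1$ and $|\zeta_0|\le r$. By subharmonicity, dropping the component of $g'$ orthogonal to $y$ does not increase the expectation in $\psi(x)$. Jensen's formula on the remaining line gives $\psi(x)\ge\E\log^+(e|y^Hg'|)\ge1/e$. By Markov's inequality, the probability is at most $e^3nr^2/2$.
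\end{proof}

A first use of Lemma \ref{lemmax} removes the need for invertibility on the contour.

\begin{lemma}\label{lemclear}
Let $T\in H(\Omega,\C^{m,m})$, $\|T\|_\Omega\le1$ and $0<\eps\le1$. There is a constant matrix $E$ with $\|E\|\le\eps$ and $\|(T+E)^{-1}\|_\Gamma\le35/(h\eps^2)$.
\end{lemma}
\begin{proof}
Take $N=\lceil4e\pi^2/(h\eps)^2\rceil$ points $z_j\in\Gamma$, equally spaced in arc length. Apply Lemma \ref{lemmax} to $f(E)=\prod_j\det(T(z_j)+E)$ with $n=N$. We obtain $\sigma_{\min}(T(z_j)+E)\ge\eps/\sqrt{eN}$ for all $j$. Since $\|T'\|_\Gamma\le1/h$, every $z\in\Gamma$ satisfies
\[
\sigma_{\min}(T(z)+E)\ge\frac{\eps}{\sqrt{eN}}-\frac\pi{Nh}\ge\frac\eps{2\sqrt{eN}}\ge\frac{h\eps^2}{35}.\qedhere
\]
\end{proof}

\subsection{The main estimate and its sharpness}
\begin{theorem}\label{thmmain}
Assume \eqref{hyp} and $k=Km$, and let $0<\eps\le\frac12$. There is an $S\in H(\Omega,\C^{m,m})$ with $\|S-I\|_\Omega\le\eps$ such that $TS^{-1}$ has a spectral divisor $D$ with
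\[
\cond D(z)\le550\,K^2\beta^4\eps^{-2}\qquad(z\in\Gamma).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lemnonzero}, we may apply Lemma \ref{lemmax} to $f(E)=\tau(V+E)$ with $n=K$ and $\eta=\eps/\beta$. By Lemma \ref{lemlift}(a), the resulting $E$ equals $\la Y\ra$ with $\|Y\|_\Omega\le\eps$. Now use Theorem \ref{thmcond} with $S=I+Y$ and $r=\eps/(\beta\sqrt{eK})$.
\end{proof}

The argument principle gives $K\le\kappa/h$. So the bound depends only on $\kappa/h$ and $\eps$.

\begin{example}\label{exsharp}
The exponent of $\eps$ cannot be improved. Let $\Gamma$ be the unit circle and $T=\diag(z^2,1)$. Let $\tilde T\in\cH$ satisfy $\|\tilde T-T\|_\Gamma\le\eps\le\frac14$, and suppose that it has a spectral divisor $D(z)=zI-X$. Integrating the second row of $\tilde TD^{-1}\in\cH$ gives
\[
0=e_2^T+\frac1{2\pi i}\int_\Gamma e_2^T(\tilde T-T)D^{-1}dz,
\]
so $\|D^{-1}\|_\Gamma\ge1/\eps$. The two eigenvalues of $X$ satisfy $|\lambda|^2\le\eps$, and hence $|\det D|\ge\frac14$ on $\Gamma$. Therefore $\cond D(z)=\|D(z)^{-1}\|^2|\det D(z)|\ge\frac14\eps^{-2}$ at some $z\in\Gamma$.
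\end{example}

\section{Wiener--Hopf factorization}\label{sec4}
In this section $\Gamma$ is the unit circle and $C$ denotes absolute constants. Let $\cP_d$, $d\ge1$, be the space of $m\times m$ matrix polynomials of degree at most $d$. Laurent polynomials are covered too, since multiplication by $z^n$ only shifts all indices.

\begin{definition}
For a matrix function $a$ on $\Gamma$, let $\chi(a)$ be the infimum of $\max_\Gamma\cond a_-$ over all factorizations \eqref{WH} whose indices differ by at most one. Put $\chi(a)=\infty$ if there is no such factorization.
\end{definition}

The other factor satisfies $\cond a_+\le\cond a\cdot\cond a_-$ on $\Gamma$. Moreover $\chi(Qa)=\chi(a)$ for every unit $Q$.

\begin{example}\label{exexp}
The function $\varphi(z)=\exp(in(z+z^{-1})/2)$ has modulus one on $\Gamma$ and Lipschitz constant at most $n$. The modulus of its factor $\varphi_-=\exp(in/(2z))$ ranges from $e^{-n/2}$ to $e^{n/2}$. A smooth perturbation of $\varphi$ of size at most $\frac12$ changes $\log\varphi_-$ only by a constant and a function of bounded $L^2$ norm. So this exponential variation cannot be removed.

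The unitary function $a=\diag(\varphi,\varphi^{-1})$ has stable indices $(0,0)$. Its factor $a_-$ is unique up to a constant on the left, and $\cond(a_-(i)^{-1}a_-(-i))=e^{2n}$. Hence $\chi(a)\ge e^n$. By Theorem \ref{thmWH}(c), this second effect \emph{can} be removed.
\end{example}

\subsection{Bounds that do not depend on the dimension}
Let $P\in\cP_d$ be invertible on $\Gamma$, with $k$ eigenvalues inside. If $k=0$, then $P$ is a unit and $\chi(PS^{-1})=1$ for every unit $S$. So let $k\ge1$, and put
\begin{equation}\label{setup}
\begin{gathered}
\theta=d\,\|P\|_\Gamma\|P^{-1}\|_\Gamma,\qquad K=\lceil k/m\rceil\le d\le\theta,\\
J(z)=\diag(I,\,zI_{Km-k})\in\C^{m,m},\qquad T=JP/(e\|P\|_\Gamma).
\end{gathered}
\end{equation}
Then $T$ has $Km$ eigenvalues inside $\Gamma$. It satisfies \eqref{hyp} on the disc $\Omega$ of radius $1+\frac1{d+1}$, with $\beta\le11\theta$. Two lemmas translate the results of Section \ref{sec3} back to $P$.

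\begin{lemma}\label{lemindex}
If $S$ is a unit and $TS^{-1}$ has the spectral divisor $D$, then $\chi(PS^{-1})\le\max_\Gamma\cond D$.
\end{lemma}
\begin{proof}
Write $JPS^{-1}=QD$ with a unit $Q$. Choose a unitary $W$ such that $Q(0)W$ is upper triangular. Then $a_+=J^{-1}QWJ$ has no pole at $0$ and has the same determinant as $QW$, so it is a unit. We obtain
\[
PS^{-1}=a_+\cdot z^KJ^{-1}\cdot z^{-K}W^HD .
\]
This is a factorization \eqref{WH} with indices in $\{K-1,K\}$.
\end{proof}

\begin{lemma}\label{lempoly}
Let $P\in\cP_d$ be invertible on $\Gamma$, and let $Y\in\cH$ satisfy $\|Y\|_\Gamma\le1/(4\theta^2)$. The equation $Z=-\rem_P((P+Z)Y)$ has a unique solution $Z\in\cP_d$. The polynomial $\Psi_Y(P)=P+Z$ depends holomorphically on $P$, and
\[
\|\Psi_Y(P)-P\|_\Gamma\le2\theta\|P\|_\Gamma\|Y\|_\Gamma,\qquad
\Psi_Y(P)=Q_0P(I+Y)^{-1}
\]
with a unit $Q_0$.
\end{lemma}
\begin{proof}
By \eqref{rem} and Bernstein's inequality, $\|\rem_PF\|_\Gamma\le\theta\|F\|_\Gamma$. A Neumann series gives existence, uniqueness, holomorphic dependence and the bound. By division with remainder, $(P+Z)Y=qP-Z$ with $q\in\cH$. Hence $(P+Z)(I+Y)=Q_0P$ with $Q_0=I+q$. Since $\|Z\|_\Gamma\|P^{-1}\|_\Gamma\le\frac12$ and $\|Y\|_\Gamma<1$, the function $\det Q_0$ has no zero on $\Gamma$ and has winding number zero. So $Q_0$ is a unit.
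\end{proof}

\begin{theorem}\label{thmWH}
Let $m$ be arbitrary and $0<\eps\le1$.
\begin{itemize}
\item[(a)] Let $P\in\cP_d$ with $\|P\|_\Gamma\le1$ and $\|P^{-1}\|_\Gamma\le\kappa$. There is a $\tilde P\in\cP_d$ with
\[
\|\tilde P-P\|_\Gamma\le\eps,\qquad\|\tilde P^{-1}\|_\Gamma\le2\kappa,\qquad\chi(\tilde P)\le C(d\kappa)^{10}\eps^{-2}.
\]
\item[(b)] Let $P\in\cP_d$ with $\|P\|_\Gamma\le1$. There is a $\tilde P\in\cP_d$ with $\|\tilde P-P\|_\Gamma\le\eps$ and $\|\tilde P^{-1}\|_\Gamma\le Cd\eps^{-2}$ that has a factorization \eqref{WH} with stable indices and $\max_\Gamma\cond a_\pm\le C(d/\eps)^{24}$.
\item[(c)] Let $a:\Gamma\to\C^{m,m}$ have $\|a\|_\Gamma\le1$ and Lipschitz constant at most $\ell\ge1$ in the spectral norm. There is a Laurent polynomial $\tilde a$ with $\|\tilde a-a\|_\Gamma\le\eps$ that has a factorization \eqref{WH} with stable indices and $\max_\Gamma\cond a_\pm\le C(\ell/\eps^2)^{24}$.
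\end{itemize}
\end{theorem}
\begin{proof}
(a) If $k=0$, take $\tilde P=P$. Otherwise apply Theorem \ref{thmmain} to $T$ from \eqref{setup}, with $\eps/(4\theta^2)$ in place of $\eps$. Write $S=I+Y$ and put $\tilde P=\Psi_Y(P)$. By Lemma \ref{lempoly}, $\|\tilde P-P\|_\Gamma\le\eps/(2\|P^{-1}\|_\Gamma)$, which gives the first two bounds. By Lemma \ref{lemindex}, $\chi(\tilde P)=\chi(PS^{-1})\le C\theta^{10}\eps^{-2}$.

(b) Lemma \ref{lemclear}, applied to $P/e$ with $h=1/(d+1)$, gives a constant $E$ with $\|E\|\le\eps/2$ and $\|(P+E)^{-1}\|_\Gamma\le Cd\eps^{-2}$. Apply (a) to $(P+E)/2$ with accuracy $\eps/4$, and multiply by $2$. We get $\chi(\tilde P)\le Cd^{20}\eps^{-22}$, and $\cond\tilde P\le Cd\eps^{-2}$ on $\Gamma$.

(c) Convolution with a Jackson kernel gives a Laurent polynomial of degree $n\le C\ell/\eps$ and norm at most one within $\eps/2$ of $a$. Multiply it by $z^n$ and use (b) with $d=2n$.
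\end{proof}

\subsection{The distance to instability}
For $P\in\cP_d$ let $\delta(P)$ be the distance, in the norm $\|\cdot\|_\Gamma$, to the set of those elements of $\cP_d$ that are singular somewhere on $\Gamma$ or have unstable indices. The next theorem says that ill conditioned factors occur only near this set.

\begin{theorem}\label{thmdist}
Let $P\in\cP_d$ with $\|P\|_\Gamma\le1$ and $\|P^{-1}\|_\Gamma\le\kappa$ have $Km$ eigenvalues inside $\Gamma$, where $K\ge1$ is an integer. Then, with $1/0=\infty$,
\[
\frac1{\kappa\,\delta(P)}\le\chi(P)\le\frac{C(d\kappa)^9}{\delta(P)^2}.
\]
\end{theorem}
\begin{proof}
Here stable indices all equal $K$. If $P=a_+z^Ka_-$ and $Z\in\cP_d$, then
\[
P+Z=a_+z^K(I+a_-P^{-1}Za_-^{-1})a_- .
\]
If $\kappa\|Z\|_\Gamma\max_\Gamma\cond a_-<1$, the rational function in brackets has positive definite Hermitian part on $\Gamma$. All indices of such a function are zero \cite{GK}. This gives the lower bound.

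For the upper bound let $\delta=\delta(P)>0$, and note that $\delta\le1$. Use \eqref{setup}, where now $J=I$, and put $r=\delta/(4\theta^2\beta)$. Let $\|X\|_\Fr<r$. By Lemma \ref{lemlift}(a), $X=\la Y\ra$ with $\|Y\|_\Omega<\delta/(4\theta^2)$. By Lemma \ref{lempoly}, $\|\Psi_Y(P)-P\|_\Gamma<\delta$. Therefore $P(I+Y)^{-1}=a_+z^Ka_-$, and we may normalize $a_-(\infty)=I$. The function $z^Ka_-$ is entire, so it is a monic polynomial and a spectral divisor. Lemma \ref{lemdiv} gives $\tau(V+X)\ne0$. Now Theorem \ref{thmcond} with $S=I$, together with Lemma \ref{lemindex}, yields $\chi(P)\le C\theta^9\delta^{-2}$.
\end{proof}

\subsection{Random perturbations and numerical realization}
Theorem \ref{thmWH} rests on a global maximization. If a polynomial dependence on $m$ is acceptable, it suffices to add noise. Let $\Xi(z)=\sum_{j=0}^d\Xi_jz^j$, where all entries of the $\Xi_j$ are independent standard complex Gaussians. Note that $\E\|\Xi\|_\Gamma\le(d+1)m\le2dm$.

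\begin{theorem}\label{thmrandom}
Let $P_0\in\cP_d$ with $\|P_0\|_\Gamma\le1$, let $0<\gamma\le1$ and $0<p\le\frac12$. With probability at least $1-p$, the polynomial $P=P_0+\gamma\Xi$ satisfies
\[
\max\{\|P\|_\Gamma,\ \|P^{-1}\|_\Gamma,\ \chi(P)\}\le\Bigl(\frac{md}{\gamma p}\Bigr)^C .
\]
\end{theorem}
\begin{proof}
Put $\nu=md/(\gamma p)\ge2$, and call a quantity \emph{moderate} if it is at most $\nu^C$. Let $\mu$ be the law of $P$. The Euclidean norm $|Z|$ of the coefficients of $Z\in\cP_d$ satisfies $|Z|/\sqrt m\le\|Z\|_\Gamma\le\sqrt{d+1}\,|Z|$. In a stable factorization of a polynomial, $a_+$ and $\Delta a_-$ are polynomials of bounded degree. So the sublevel sets of $\chi$ in $\cP_d$ are semialgebraic, and $\chi$ is measurable.

\emph{Step 1: the contour.} With probability at least $1-p/4$ we have $\|P\|_\Gamma\le1+8dm/p$. Let $z_j$ be the $N$-th roots of unity. Apply Lemma \ref{lemgauss} to $\prod_j\det P(z_j)$ as a function of $\Xi_0$, with the other coefficients fixed. With probability at least $1-p/4$, all $\sigma_{\min}(P(z_j))$ are at least $\gamma\sqrt{p/(44Nm)}$. Every value of $P$ on $\Gamma$ is within $\pi d\|P\|_\Gamma/N$ of some $P(z_j)$. Choosing a sufficiently large moderate $N$, we find a moderate $\kappa\ge1$ such that $\mu(\cG_1)\ge1-p/2$, where
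\[
\cG_s=\{P\in\cP_d:\ \|P\|_\Gamma<s\kappa,\ \|P^{-1}\|_\Gamma<s\kappa\}.
\]

\emph{Step 2: a change of variables.} Put $\varrho=1/(6\kappa\sqrt{d+1})$. For $s=1,2$, the closed Euclidean ball of radius $\varrho$ about a point of $\cG_s$ lies in $\cG_{s+1}$. Let $Y\in\cP_d$ with $\|Y\|_\Gamma\le y$, where $y$ is small. By Lemma \ref{lempoly}, $\Psi_Y$ is holomorphic on $\cG_3$ and moves each point by a Euclidean distance at most $\xi=\nu^Cy$. By Cauchy's estimate, its derivative on $\cG_2$ is within $\xi/\varrho$ of the identity. We can therefore fix $y\le1/(2e)$, with $1/y$ moderate, such that the following hold.
\begin{itemize}
\item $\Psi_Y(\cG_2)\supset\cG_1$, by the contraction principle.
\item The real Jacobian of $\Psi_Y$ on $\cG_2$ is at most $(1+\xi/\varrho)^{2m^2(d+1)}\le2$.
\item For $P\in\cG_2$, the density of $\mu$ at $\Psi_Y(P)$ exceeds that at $P$ by a factor of at most $\exp(2\xi|P-P_0|/\gamma^2)\le2$.
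\end{itemize}
Since $\chi(\Psi_Y(P))=\chi(P(I+Y)^{-1})$, every $M$ and every such $Y$ satisfy
\begin{equation}\label{transfer}
\mu\{P\in\cG_1:\chi(P)>M\}\le4\,\mu\{P\in\cG_2:\chi(P(I+Y)^{-1})>M\}.
\end{equation}

\emph{Step 3: averaging over $Y$.} Let $Y=\sigma\Xi'$, where $\Xi'$ is an independent copy of $\Xi$ and $\sigma=y/(4dm)$. The event $\mathcal Y=\{\|Y\|_\Gamma\le y\}$ has probability at least $\frac12$, and it implies $\|Y\|_\Omega\le\frac12$. Fix $P\in\cG_2$ with $k\ge1$, and use \eqref{setup}. The number $\beta$ has a moderate bound that is uniform in $P$.

As $T$ has degree at most $d+1$, Lemma \ref{lemlift}(a) shows that every $X:\cX\to\C^m$ equals $\la Z\ra$ for some $Z\in\cP_d$ with $|Z|\le\sqrt m\,\beta\|X\|$. In particular, by Lemma \ref{lemnonzero}, $\tau(V+\sigma\la\Xi'\ra)$ is a nonzero polynomial in $\Xi'$. Its degree is at most $dm$. By Lemma \ref{lemgauss}, outside an event of probability $p/16$ it has no zero within $r_0=\sqrt{p/(176\,dm)}$ of $\Xi'$. In that case $\tau$ has no zero at Frobenius distance less than $r=\sigma r_0/(\sqrt m\,\beta)$ from $\la I+Y\ra$. Theorem \ref{thmcond} and Lemma \ref{lemindex} give a moderate $M\ge1$, independent of $P$, with
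\[
\mathrm{Prob}\bigl(\mathcal Y\cap\{\chi(P(I+Y)^{-1})>M\}\bigr)\le p/16 .
\]
For $k=0$ this is trivial. Integrating \eqref{transfer} over $\mathcal Y$ now yields $\mu\{P\in\cG_1:\chi(P)>M\}\le p/2$. Together with Step 1 this proves the theorem.
\end{proof}

Bounds on $\chi$ become bounds on linear systems once the scalar factor is divided out. Let $H^2_-\subset L^2(\Gamma,\C^m)$ be spanned by the negative powers of $z$, and let $\Pi_-$ be the orthogonal projector onto it.

\begin{corollary}\label{cortoep}
Let $P\in\cP_d$ have $k$ eigenvalues inside $\Gamma$, and let $\|P\|_\Gamma$, $\|P^{-1}\|_\Gamma$ and $\chi(P)$ be less than $M$. Let $K=\lceil k/m\rceil$, let $\varphi$ be a continuous $m$-th root of $z^{-k}\det P$ on $\Gamma$, and put $b=z^{-K}P/\varphi$. Then the block Toeplitz operator $\mathcal Tu=\Pi_-(bu)$ on $H_-^2$ satisfies
\[
M^{-4}\|u\|\le\|\mathcal Tu\|\le M^2\|u\| .
\]
It is invertible if $k=Km$.
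\end{corollary}
\begin{proof}
Take a stable factorization of $P$ with $\cond a_-\le M$, and hence $\cond a_+\le M^3$. Divide $a_\pm$ by suitable holomorphic $m$-th roots of their determinants. This gives $b=b_+(z^{-K}\Delta)b_-$ with $\det b_\pm=1$. A matrix $A$ with $|\det A|=1$ satisfies $\|A^{\pm1}\|\le\cond A$. So $\|b\|_\Gamma\le M^2$, $\|b_-^{\pm1}\|_\Gamma\le M$ and $\|b_+^{\pm1}\|_\Gamma\le M^3$. No index exceeds $K$, so $z^{-K}\Delta b_-u\in H^2_-$. It follows that $f\mapsto b_-^{-1}z^K\Delta^{-1}\Pi_-(b_+^{-1}f)$ maps $\mathcal Tu$ to $u$. If $\Delta=z^KI$, this map is also a right inverse of $\mathcal T$.
\end{proof}

\begin{remark}
Let $k=Km$. The columns of $b_-^{-1}b_-(\infty)-I$ solve $\mathcal Tu=-\Pi_-(be_j)$, and the scalar factors come from a Cauchy integral of $\log\varphi$. The function $b_-^{-1}=b^{-1}b_+$ continues holomorphically to $|z|\ge1-1/(2dM^2)$, with norm at most $2M^5$. So $O(dM^2\log(M/\eta))$ Fourier coefficients give accuracy $\eta\le\frac12$, and the least squares problem for these coefficients has a matrix of condition number at most $M^6$. By Theorem \ref{thmrandom}, $M$ is polynomial with high probability after noise has been added. We do not carry out a rounding error analysis.
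\end{remark}

\section{The rank conditions of the integral method}\label{sec5}
We return to a general contour as in Section \ref{sec2}. Both $k\le m$ and $k>m$ are allowed. In this section $c$ and $C$ denote positive constants that depend only on $\Omega$ and $\Gamma$.

\begin{theorem}\label{thmhankel}
Let $T$ satisfy \eqref{hyp} and have $k\ge1$ eigenvalues inside $\Gamma$. Let $K=\lceil k/m\rceil$ and $0<\eps\le\frac12$. There are $S_L,S_R\in H(\Omega,\C^{m,m})$, both within $\eps$ of $I$ on $\Omega$, such that the matrix $B_0$ from \eqref{hankel}, formed with $\tilde T=S_L^{-1}TS_R^{-1}$, has rank $k$ and
\[
(\eps/\kappa)^c\le\sigma_k(B_0)\le\sigma_1(B_0)\le(\kappa/\eps)^c .
\]
The functions $\tilde T$ and $T$ have the same eigenvalues and partial multiplicities.
\end{theorem}
\begin{proof}
The last statement is clear, since $S_L$ and $S_R$ are invertible in $\Omega$. Put $\nu=\kappa/\eps\ge2$ and $J=\diag(I,zI_{Km-k})$. Apply Theorem \ref{thmmain} to suitable constant multiples of $JT$ and of $JT^T$, and transpose the second result. We obtain
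\[
JTS_R^{-1}=Q_RD_R,\qquad S_L^{-1}TJ=D_LQ_L .
\]
Here $Q_R,Q_L$ are units, and $D_R,D_L$ are monic of degree $K$ with condition numbers at most $\nu^c$ on $\Gamma$. Consequently
\begin{equation}\label{both}
D_R\tilde T^{-1}=Q_R^{-1}JS_L\in\cH,\qquad \tilde T^{-1}D_L=S_RJQ_L^{-1}\in\cH .
\end{equation}

\emph{The scalar factor.} The function $g=\det(JTS_R^{-1})$ satisfies $|g|\le C^m$ in $\Omega$ and $|g|\ge(C\kappa)^{-m}$ on $\Gamma$. Let $\lambda_1,\dots,\lambda_{Km}$ be its zeros inside $\Gamma$, and fix $z_0\in\Gamma$. With the Green function $G_\Omega$ of $\Omega$ we have
\[
\sum_jG_\Omega(z_0,\lambda_j)\le\log\frac{\sup_\Omega|g|}{|g(z_0)|}\le m\log(C\kappa).
\]
Each summand is at least a positive constant. So $K\le c\log\nu$, and every factor $C^K$ is at most $\nu^c$. The function $g/\det D_R=g/\prod_j(z-\lambda_j)$ is holomorphic in $\Omega$. By the maximum principle it is bounded by $C^mh^{-Km}$. Hence
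\[
h^K/(C\kappa)\le|\det D_R|^{1/m}\le\pi^K\quad\text{on }\Gamma .
\]
Since $\|A^{\pm1}\|\le|\det A|^{\pm1/m}\cond A$, we get $\|D_R^{\pm1}\|_\Gamma\le\nu^c$. By Cauchy's estimate at $0$, the coefficients of $D_R$ are bounded by $\nu^c$ as well. So \eqref{rem} shows that the coefficients of $\rem_{D_R}F$ have norm at most $\nu^c\|F\|_\Gamma$. By transposition, the same holds for the remainder under left division by $D_L$.

\emph{The Hankel matrix.} From now on let $\cX$, $V$ and $\Lambda$ belong to $\tilde T$. Let $x\in\C^{Km}$ be the coefficient vector of a column polynomial $q$ of degree less than $K$, and let $u$ be the sum of the principal parts of $\tilde T^{-1}q$ inside $\Gamma$. Then $u\in\cX$ and
\begin{equation}\label{range}
B_0x=V_{[K]}u .
\end{equation}

Conversely, let $u\in\cX$ be given. Put $y=V_{[K]}u$ and $f=\tilde Tu\in\cH$. By \eqref{both} we have $D_Ru\in\cH$, so $\la F\ra u=\la\rem_{D_R}F\ra u$ for all $F\in\cH$. The right-hand side is a combination of the blocks $\la z^jI\ra u$, $j<K$, of $y$. Taking $F=\tilde T[w,\cdot]$ and using \eqref{reproduce}, we find
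\[
|f(w)|\le\nu^c|y|\qquad(w\in\Gamma).
\]
In particular $y=0$ implies $u=0$, so $V_{[K]}$ has rank $k$.

Let $q$ be the remainder of $f$ under left division by $D_L$, and let $x$ be its coefficient vector. Then $|x|\le\nu^c|y|$. By \eqref{both} we have $\tilde T^{-1}q-u\in\cH$, so $B_0x=y$ by \eqref{range}. Thus $B_0$ and $V_{[K]}$ have the same range, of dimension $k$, and each $y$ in it has a preimage under $B_0$ of norm at most $\nu^c|y|$. This is the bound for $\sigma_k(B_0)$. Finally, $\|B_0\|\le K\pi^{2K}\|\tilde T^{-1}\|_\Gamma\le\nu^c$.
\end{proof}

\begin{corollary}\label{corhankel}
Let $T\in H(\Omega,\C^{m,m})$ be arbitrary with $\|T\|_\Omega\le1$, and let $0<\eps\le\frac12$. There is a holomorphic $\tilde T$ with $\|\tilde T-T\|_\Omega\le\eps$ and $\|\tilde T^{-1}\|_\Gamma\le C\eps^{-2}$ that has the following property. If $\tilde T$ has $k\ge1$ eigenvalues inside $\Gamma$, then its matrix $B_0$ with $K=\lceil k/m\rceil$ has rank $k$, and the nonzero singular values lie in $[\eps^c,\eps^{-c}]$.
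\end{corollary}
\begin{proof}
Take $E$ from Lemma \ref{lemclear} with accuracy $\eps/2$. If $T+E$ has no eigenvalue inside $\Gamma$, put $\tilde T=T+E$. Otherwise apply Theorem \ref{thmhankel} to $(T+E)/2$ with accuracy $\eps/20$, and put $\tilde T=S_L^{-1}(T+E)S_R^{-1}$.
\end{proof}

\begin{remarks}
(a) Rank $k$ of $B_0$ implies both rank conditions in \cite[Section 5.1]{Be} with $\hat V=I$. So Beyn's reduction to a linear problem of dimension $k$ applies to $\tilde T$ with the smallest conceivable $K$. For $k\le m$ we have $K=1$. Then his first algorithm applies, with any probing matrix $\hat V$ for which $A_0\hat V$ has rank $k$.

(b) In Theorem \ref{thmhankel} we have $\tilde T^{-1}=S_RT^{-1}S_L$. The perturbation therefore amounts to probing matrices that depend on $z$, and the linear systems still have the matrices $T(z)$. The theorem asserts that $S_L$ and $S_R$ exist. It says nothing about the cost of finding them.
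\end{remarks}

\end{document}
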